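# Estimating the Network Effect When Feature Screening Fails: Minimax Rates for Network Autoregression with Gaussian Covariates and Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network autoregression with far more covariates than nodes, one usually screens the covariates first and estimates the network effect afterwards. We determine how much the second task depends on the first when the errors are restricted in size but may be arbitrarily dependent. The covariate vectors are assumed to be i.i.d. centered Gaussian and independent of the errors, with an unknown correlation matrix of bounded norm. Suppose at least $s$ of the $p$ features have marginal signal at least $a/\sqrt n$, and that $\log p$ and $sa^2$ are at most a small multiple of $n$. For every row-normalized network, we show that the minimax error for the network effect is $\min\{1,\sqrt n/(\gamma\sqrt J)\}$, up to constants and an arbitrarily small relative change in $a$. Here $\gamma$ is a weighted nuclear norm of the network and $J$ is an explicit function of $(p,s,a)$. The bound is attained by a confidence set that is valid in finite samples and requires no knowledge of $s$, $a$ or any covariance matrix. For rare and weak signals we obtain the exact rate exponent and the boundary of estimability. In one region of the phase diagram, the network effect can be estimated at a polynomial rate although, in the worst case, every list of $O(s)$ features misses almost all the relevant ones.

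**Key words and phrases:** Dependent Errors, Feature Screening, Minimax Rate, Network Autoregression, Phase Transition, Rare and Weak Signals.

## 1. Introduction

Linked units tend to have similar responses. The network autoregression model attributes this to influence along the links and measures it by one parameter, the network effect (Lee, 2004; Bramoullé et al., 2009). Linked units also share unobserved traits and shocks, which produce the same pattern (Manski, 1993; Shalizi and Thomas, 2011). If the dependence among the errors is left unspecified, the responses alone cannot separate the two explanations. One must then follow the effect of exogenous covariates from a node to its neighbors (Kelejian and Prucha, 1998).

The useful covariates are often hidden among a very large number of candidates. For this situation, Huang et al. (2021) adapted sure independence screening (Fan and Lv, 2008) to networks. They regress each feature on the response and its network lag, keep the features with a good fit, and estimate the network effect in the reduced model. Their theory assumes independent errors, and their screening guarantee requires every relevant feature to have a signal bounded away from zero. They name dependent errors as a topic for further work, and they point out that rare and weak signals are troublesome for marginal screening.

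Three lines of research bear on this problem. The first concerns the network. With a fixed number of covariates, Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that growing degrees slow down or prevent the estimation of peer effects. Closest to our treatment of the network, Borusyak et al. (2026) find the recentered instrument with the smallest worst-case approximate variance for the spillover of a known randomized treatment. Under unrestricted error correlation their answer is a nuclear norm, and our network factor is a weighted version of it.

The second line concerns many instruments and independent observations. Belloni et al. (2012) treat sparse first stages that can be estimated well. Chao and Swanson (2005) and Mikusheva and Sun (2022) study how strong many unstructured instruments must be in total. The third line is the theory of rare and weak signals, which gives sharp boundaries for detection (Ingster, 1997; Donoho and Jin, 2004), classification (Donoho and Jin, 2009; Jin, 2009; Fan et al., 2013) and selection (Genovese et al., 2012; Ji and Jin, 2012). To our knowledge, no minimax rate for the network effect is available when the relevant covariates are unknown and $p\gg n$.

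We ask two questions. How accurately can the network effect be estimated in ultrahigh dimension when the errors are dependent? Must screening succeed first? For Gaussian covariates that are independent across nodes, we answer the first question on every network, in the range of dimensions and signals stated in Section 2.3. The rate is the product of a network factor and a feature factor. The main contributions are the feature factor, the proof that the two factors multiply, and one adaptive procedure that attains the product. The answer to the second question is no. Whenever the network permits estimation from rare and weak signals with a polynomial margin, the required signal is strictly smaller than that needed to find even a fixed fraction of the relevant features in a list of comparable size.

Section 2 presents the procedure and the theorems. Section 3 evaluates the rate on several networks, and Section 4 concludes. The proofs are in the Supplementary Materials that follow.

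## 2. Network Effect Estimation without Sure Screening

### 2.1 Model and Notations

Let $W=(w_{ik})\ne0$ be a known $n\times n$ matrix with
$$w_{ii}=0,\qquad \sum_k|w_{ik}|\le1\qquad(1\le i\le n).\tag{2.1}$$
This covers the row-normalized adjacency matrix of any directed or undirected graph, including graphs with hubs or isolated nodes. We assume nothing else about the network. We observe $Y\in\mathbb R^n$ and $\mathbb X\in\mathbb R^{n\times p}$ satisfying
$$Y=\rho WY+\mathbb X\beta+\mathcal E,\qquad|\rho|<1.\tag{2.2}$$
Write $Y^*=\mathbb X\beta+\mathcal E$ and $\mathcal M_T=\{j:\beta_j\neq0\}$. Let $\Sigma$ be the covariance matrix of a row of $\mathbb X$. The marginal signal of feature $j$ is $\nu_j=(\Sigma\beta)_j/\Sigma_{jj}^{1/2}$.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Also $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. A set of nodes used as a subscript selects rows.

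Two quantities determine the rate. The *network factor* is
$$\gamma=\max\{\|\Pi^{1/2}W\|_*:\ \Pi\text{ diagonal},\ \Pi\succeq0,\ \mathrm{tr}\,\Pi=1\}.\tag{2.3}$$
This is a concave maximization, and it is the dual form of a factorization norm used in differential privacy (Edmonds et al., 2020). Taking $\Pi=I/n$ for the first inequality and using Cauchy–Schwarz for the second, we have
$$n^{-1/2}\|W\|_*\le\gamma\le\|W\|_F\le\sqrt n.\tag{2.4}$$

For an integer $1\le s\le p$ and $a>0$, put $L=\log(p/s)$. The *feature factor* is
$$J(s,a)=sa^2\min(1,a^2)\,e^{\Psi(a)},\qquad\Psi(a)=\min_{0\le\lambda\le1}\{\lambda(1+\lambda)a^2/2-\lambda L\}.\tag{2.5}$$
Explicitly,
$$\Psi(a)=\begin{cases}a^2-L,&a^2\le2L/3,\\-(2L-a^2)^2/(8a^2),&2L/3<a^2<2L,\\0,&a^2\ge2L.\end{cases}$$
One may think of $J/n$ as the part of the signal variance $sa^2/n$ that an index learned from the data can capture. Finally, define
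$$\Delta(s,a)=\min\Big\{1,\ \frac{\sqrt n}{\gamma\sqrt{J(s,a)}}\Big\}.\tag{2.6}$$

### 2.2 A Screening-Based Confidence Set

Fix a level $\alpha\in(0,1/10]$ and a tolerance $\eta\in(0,1/2)$. Put $\kappa=\eta/100$ and $\alpha_0=\alpha/10$. Assign the nodes independently to sets $T,U,V,H$ with probabilities $1-3\kappa,\kappa,\kappa,\kappa$. For $A\in\{T,V\}$, let $Q_A$ have two orthonormal columns whose span contains $Y_A$ and $(WY)_A$. It is chosen using only $Y$ and the split.

**Step 1 (Screening).** Let $\hat s_j^2=\|\mathbb X_{U,j}\|^2/|U|$. Let $e_l=(\cos l\kappa,\sin l\kappa)^\top$ for $1\le l\le N_0=\lceil2\pi/\kappa\rceil$. For each $l$ and each integer $k\ge0$, define a candidate $b^{lk}\in\mathbb R^p$ by
$$Z_{jl}=e_l^\top Q_T^\top\mathbb X_{T,j}/\hat s_j,\qquad b_j^{lk}=\hat s_j^{-1}Z_{jl}\,\mathbf 1(|Z_{jl}|>k\kappa).$$

**Step 2 (Tuning).** Among the candidates with $\mathbb X_Vb^{lk}\ne0$, let $\hat b$ maximize
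$$\frac{|V|^{1/2}\|Q_V^\top\mathbb X_Vb^{lk}\|}{\|\mathbb X_Vb^{lk}\|}-2\,\mathrm{pen}_k,\qquad\mathrm{pen}_k^2=2\log\{N_0(k+2)^2/\alpha_0\}.\tag{2.7}$$
Let $z\in\mathbb R^n$ equal $\mathbb X_H\hat b$ on $H$ and zero elsewhere.

**Step 3 (Test inversion).** Let $\Pi$ attain (2.3). Take a polar decomposition $\Pi^{1/2}W=OP$, with $O$ orthogonal and $P\succeq0$. Let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero, and define
$$B_0=\mathrm{off}(\Pi^{1/2}O),\qquad B_1=\mathrm{off}(W^\top B_0).$$
For a matrix $B$, let $\widetilde B$ keep the entries in $H^c\times H$ and set the others to zero. Put $f_k(\varrho)=\widetilde B_k^\top(Y-\varrho WY)$ and $c_H^2=1-(\alpha/2)^{2/(|H|-2)}$. The confidence set is
$$\mathcal C=\{\varrho\in(-1,1):\ |z^\top f_k(\varrho)|\le c_H\|z\|\,\|f_k(\varrho)\|\text{ for }k=0,1\}.\tag{2.8}$$
If one of the four sets has fewer than three nodes, or Step 2 has no candidate, set $\mathcal C=(-1,1)$. The estimator $\hat\rho$ is the midpoint of the convex hull of $\mathcal C$, or zero if $\mathcal C$ is empty.

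**Remark 1.** Several ingredients are borrowed. Projecting each feature on $(Y,WY)$, so that no pilot estimate of $\rho$ is needed, is the idea of Huang et al. (2021). Thresholded marginal indices are used for classification by Donoho and Jin (2009). The polar factor whitens the instrument, as in Borusyak et al. (2026). Relating outcomes on one set of nodes to covariates on another follows Athey et al. (2018), and inverting the tests follows Anderson and Rubin (1949).

### 2.3 Theoretical Properties

Fix $\bar\rho\in(0,1)$ and $\Lambda\ge2$. Throughout, $c,C,c_0,C_0,\dots$ denote positive constants that depend only on $(\bar\rho,\Lambda,\alpha,\eta)$. In particular, they do not depend on the network. We use the following conditions.

**(C1)** (Exogenous Gaussian Design) The rows of $\mathbb X$ are i.i.d. $N(0,\Sigma)$ with all $\Sigma_{jj}>0$, and $\mathcal E$ is independent of $\mathbb X$.

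**(C2)** (Boundedness) $|\rho|\le\bar\rho$, and the correlation matrix associated with $\Sigma$ has norm at most $\Lambda$.

**(C3)** (Scale) $\max_iE(Y_i^{*2})\le\Lambda$ and $P(\|Y^*\|^2>n)\le\alpha$.

**(C4)** (Signal) At least $s$ indices $j$ satisfy $\sqrt n|\nu_j|\ge a$.

**(C5)** (Divergence Speed) (i) $\log(2p)\le c_0n$ and (ii) $sa^2\le c_0n$, where $c_0$ is sufficiently small.

Condition (C1) is the substantive restriction. If the network is random, all conditions are imposed given $W$. The errors may therefore depend on the network, but the covariates may not. The errors may also have nonzero means, unequal variances and any dependence, since (C3) limits only their size. The second part of (C3) fixes the unit in which $a$ is measured, so that $a$ is on the scale of a $z$-score. Condition (C4) does not require $\beta$ to be sparse, and it says nothing about the other $p-s$ features. Condition (C5)(i) allows $p$ to grow exponentially, and it forces $n$ to exceed a constant.

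**Proposition 1.** *Under (C1) alone, $P(\rho\in\mathcal C)\ge1-\alpha$ for all $n$, $p$ and $W$ satisfying (2.1).*

The proof is in Section S2. The point requiring care is that every response can depend on the covariates of every node, so $\hat b$ is not independent of the held-out rows.

**Theorem 1.** *Assume (C1)–(C4) and (C5)(i). For every $W$ satisfying (2.1), with probability at least $1-3\alpha$,*
$$\rho\in\mathcal C\quad\text{and}\quad\sup_{\varrho\in\mathcal C}|\varrho-\rho|\le C\,\Delta\{s,(1-\eta)a\}.$$

The proof is in Section S3. The procedure uses only $\alpha$ and $\eta$, so the bound holds for the most favorable pair $(s,a)$ that satisfies (C4). The next theorem shows that it cannot be improved. Let $\mathcal P(s,a)$ be the class of models (2.2) satisfying (C1)–(C4).

**Theorem 2.** *Assume (C5). For every $W$ satisfying (2.1) and every possibly randomized estimator $\tilde\rho$,*
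$$\sup_{\mathcal P(s,a)}P\big[|\tilde\rho-\rho|\ge c\,\Delta\{s,(1+\eta)a\}\big]\ge0.45.$$
*This remains true if the errors are required to be Gaussian and $s\le|\mathcal M_T|\le400s$.*

The proof is in Section S4. It constructs two values of $\rho$ under which $Y$ has the same law, and under which the latent indices behind the covariates are close. The data can then distinguish the two values only through the features, whose contributions are measured by $J$.

Define the minimax error
$$\mathcal R=\inf\Big\{\delta>0:\ \inf_{\tilde\rho}\sup_{\mathcal P(s,a)}P(|\tilde\rho-\rho|>\delta)\le3\alpha\Big\}.$$
Under (C5), Theorems 1 and 2 give, on every network,
$$c\,\Delta\{s,(1+\eta)a\}\le\mathcal R\le C\,\Delta\{s,(1-\eta)a\}.\tag{2.9}$$

**Remark 2.** In two ranges, (2.9) determines $\mathcal R$ up to a constant:
$$\mathcal R\asymp\min\Big\{1,\frac{\sqrt{np}}{\gamma sa^2}\Big\}\ \text{ if }a\le1,\qquad\mathcal R\asymp\min\Big\{1,\frac{\sqrt n}{\gamma a\sqrt s}\Big\}\ \text{ if }a\ge\max\Big\{1,\frac{\sqrt{2L}}{1-\eta}\Big\}.$$
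In the second range the $p-s$ additional features cost nothing. In the first, with $\gamma^2\asymp n$, the error vanishes exactly when $sa^2/\sqrt p\to\infty$. This is the analogue of the condition in Mikusheva and Sun (2022). Between the two ranges $J$ is exponential in $a^2$. A bound that lost a fixed factor in $a$ would give the wrong power of $p$ there, which is why $\eta$ must be arbitrarily small.

### 2.4 Rare and Weak Signals

Let $p\to\infty$. For fixed $\vartheta\in(0,1)$, $r>0$ and $\zeta\ge0$, suppose that
$$s=p^{1-\vartheta+o(1)},\qquad a^2=2r\log p,\qquad\gamma^2/n=p^{-\zeta+o(1)},\qquad s\log p=o(n).\tag{2.10}$$
Thus $\vartheta$ measures rarity, $r$ measures strength, and $\zeta$ measures the information lost through the network. Define
$$\psi(\vartheta,r)=\begin{cases}1-2\vartheta+2r,&r\le\vartheta/3,\\1-(\vartheta+r)^2/(4r),&\vartheta/3<r<\vartheta,\\1-\vartheta,&r\ge\vartheta.\end{cases}$$

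**Theorem 3.** *Consider the classes $\mathcal P(s,a)$ under (2.1) and (2.10).*

*(a) The minimax error is $\mathcal R=p^{-\max\{\psi(\vartheta,r)-\zeta,\,0\}/2+o(1)}$. It tends to zero if $\psi(\vartheta,r)>\zeta$, and it is bounded away from zero if $\psi(\vartheta,r)<\zeta$.*

*(b) Suppose $r<\vartheta$. Let $\widehat{\mathcal M}$ be any screening rule with $|\widehat{\mathcal M}|\le Ks$ for a fixed $K$. There are models in $\mathcal P(s,a)$, with $\mathcal M_T=\{j:\sqrt n|\nu_j|\ge a\}$, under which $E|\widehat{\mathcal M}\cap\mathcal M_T|=o(s)$.*

The proof is in Section S5. Part (b) is the counterpart in our model of the no-recovery region of Genovese et al. (2012), and is included for comparison with (a).

If $\zeta>1-\vartheta$, no value of $r$ makes $\mathcal R$ vanish. If $\zeta<1-\vartheta$, the transition in (a) occurs at
$$r^*(\vartheta,\zeta)=\begin{cases}\max\{\vartheta-(1-\zeta)/2,\ 0\},&\vartheta\le3(1-\zeta)/4,\\\big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\vartheta}\big)^2,&\vartheta>3(1-\zeta)/4.\end{cases}\tag{2.11}$$
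This is always smaller than $\vartheta$. **For $r^*<r<\vartheta$, the network effect can be estimated at a polynomial rate, while in the worst case every list of $O(s)$ features misses almost all the relevant ones.**

**Remark 3.** At $\zeta=0$, (2.11) is the Ingster–Donoho–Jin detection boundary. The curves with $\zeta>0$ also arise in classification, where $\log n/\log p$ takes the place of $\zeta$ (Jin, 2009; Fan et al., 2013). As in that problem, the right threshold differs from a sure screening threshold. Our proof uses a threshold near $(1+\lambda)a$, with $\lambda$ the minimizer in (2.5). For $r<\vartheta$ this lies above the signal level $a$.

## 3. Examples

We evaluate $\gamma$ for four row-normalized networks.

**Example 1 (Bounded Degrees).** Suppose all out-degrees lie in $[1,d]$ and all in-degrees are at most $d$. Then $\|W\|^2\le d$ and $\|W\|_F^2\ge n/d$. Since $\|W\|_*\ge\|W\|_F^2/\|W\|$, (2.4) gives $\gamma^2\ge n/d^3$. For fixed $d$ we have $\zeta=0$. If in addition $a^2\asymp n$ and $\log p=o(n)$, Theorem 1 gives the rate $n^{-1/2}$.

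**Example 2 (Groups).** Suppose the graph consists of disjoint cliques of size $d+1$. By symmetry and concavity, $\Pi=I/n$ is optimal. Each block has eigenvalue $1$ once and eigenvalue $-1/d$ with multiplicity $d$. Hence $\gamma^2=4n/(d+1)^2$.

**Example 3 (No Four-Cycles).** Suppose the graph is undirected and $d$-regular, with no four-cycles. Then $\mathrm{tr}\,W^2=n/d$ and $\mathrm{tr}\,W^4\le2n/d^2$. Hölder's inequality gives $\|W\|_*\ge n/\sqrt{2d}$, so $n/(2d)\le\gamma^2\le n/d$.

**Example 4 (Hubs).** If all links point into a set of $K$ nodes, then $W$ has rank at most $K$, so $\gamma^2\le K$. For fixed $K$, the error $\mathcal R$ is bounded away from zero throughout the range (C5).

For a concrete comparison, take $p=n^2$ and $s\asymp n^{0.8}$, so that $\vartheta=0.6$. Screening fails, in the sense of Theorem 3(b), for all $r<0.6$. The threshold for estimating $\rho$ is $r^*=0.1$ in Example 1. With $d\asymp n^{0.2}$, it is $0.15$ in Example 3 and $0.2$ in Example 2.

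## 4. Conclusion

With exogenous Gaussian covariates and arbitrarily dependent errors, the information about the network effect has order $\gamma^2J/n$, in the sense of (2.9). Screening contributes through the predictive strength of the index it produces. Recovering the true model is unnecessary.

Several questions remain. The exact coverage and the sharp exponents both use Gaussianity, and we have not proved them for sub-Gaussian designs. Covariates that are correlated along the network, and contextual terms in $W\mathbb X$, lie outside our model. When $sa^2$ is comparable to $n$ and exceeds $c_0n$, only the upper bound is established. Finally, the constants in the procedure were chosen to simplify the proofs and have not been tuned for practice.

## Supplementary Materials

### S1. Useful Lemmas

Let $\|M\|_\infty$ be the largest absolute row sum of $M$. Define
$$\|B\|_\diamond=\sup\{(E\|B^\top y\|^2)^{1/2}:\ y\text{ a random vector with }\max_iEy_i^2\le1\}.$$
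This norm has the following properties.

- $\|B\|_F\le\|B\|_\diamond$, by taking $y\sim N(0,I)$.
- $\|M^\top B\|_\diamond\le\|M\|_\infty\|B\|_\diamond$, by Minkowski's inequality.
- Setting rows or columns of $B$ to zero does not increase $\|B\|_\diamond$.
- $\|\mathrm{off}(B)\|_\diamond\le2\|B\|_\diamond$, because $\|\cdot\|_\diamond=\|\cdot\|_F$ on diagonal matrices.

**Lemma 1.** *We have $\|B_0\|_\diamond\le2$ and $\|B_1\|_\diamond\le4$. For $|\rho|<1$ and $G=W(I-\rho W)^{-1}$, we have $\langle B_0-\rho B_1,G\rangle\ge\gamma/2$.*

*Proof.* Since $E\|O^\top\Pi^{1/2}y\|^2=\sum_i\Pi_{ii}Ey_i^2\le1$, the norm bounds follow from the properties above.

We have $W^\top\Pi^{1/2}O=P$ and $\mathrm{tr}\,P=\gamma$. Because $w_{ii}=0$, the matrix $W^\top B_0$ has the same diagonal as $P$. Therefore $\langle B_0,W\rangle=\gamma$ and
$$B_0-\rho B_1=(I-\rho W)^\top B_0+\rho\,\mathrm{diag}(P).$$
Let $S=(I-\rho W)^{-1}=I+\rho G$. Since $(I-\rho W)G=W$,
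$$\langle B_0-\rho B_1,G\rangle=\gamma+\rho\sum_iP_{ii}G_{ii}=\sum_iP_{ii}S_{ii}.$$
As $P_{ii}\ge0$, it remains to show that $S_{ii}\ge1/2$. Let $y$ be column $i$ of $S$. For $k\ne i$ we have $y_k=\rho(Wy)_k$. So $\max_k|y_k|$ is attained at $i$, and $|y_k|\le|\rho||y_i|$ for $k\neq i$. Then $|y_i-1|=|\rho(Wy)_i|\le\rho^2|y_i|$, which forces $y_i\ge1/(1+\rho^2)$. ∎

**Lemma 2.** *There are $n\times n$ matrices $F,R$ with $W=FR$, such that the rows of $F$ have norm at most $\sqrt2$, $\|R\|\le1$ and $\|R\|_F^2\le2\gamma^2$.*

*Proof.* We use the usual duality for factorization norms. Minimize the convex function $\mathrm{tr}(W^\top\Omega^{-1}W)$ over $\Omega\succ0$ with all $\Omega_{ii}\le1$. Slater's condition holds, so the infimum equals
$$\sup_{D\succeq0\text{ diagonal}}\Big[\inf_{\Omega\succ0}\{\mathrm{tr}(W^\top\Omega^{-1}W)+\mathrm{tr}(D\Omega)\}-\mathrm{tr}\,D\Big].$$
For $D\succ0$, take $\Omega=D^{-1/2}\{(D^{1/2}WW^\top D^{1/2})^{1/2}+tI\}D^{-1/2}$ and let $t\downarrow0$. The inner infimum is then seen to be at most $2\|D^{1/2}W\|_*\le2\gamma(\mathrm{tr}\,D)^{1/2}$. This extends to singular $D$ because the inner infimum is monotone in $D$. Hence the value is at most $\gamma^2$.

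Choose a feasible $\Omega_0$ with objective at most $2\gamma^2$, and put $\Omega=\Omega_0+WW^\top$. Then $F=\Omega^{1/2}$ and $R=\Omega^{-1/2}W$ have the stated properties. ∎

The next inequality is standard.

**Lemma 3.** *Let $N\sim N(0,\Gamma)$, where $\Gamma$ has unit diagonal. For square integrable functions $g_j$, we have $\mathrm{var}\{\sum_jg_j(N_j)\}\le\|\Gamma\|\sum_j\mathrm{var}\{g_j(N_j)\}$.*

*Proof.* Let $u_m$ be the vector of the $m$th orthonormal Hermite coefficients of the $g_j$. The left side equals $\sum_{m\ge1}u_m^\top\Gamma^{\circ m}u_m$, where $\circ$ denotes the entrywise product. By Schur's product theorem, $(\|\Gamma\|I-\Gamma)\circ\Gamma^{\circ(m-1)}\succeq0$. That is, $\Gamma^{\circ m}\preceq\|\Gamma\|I$. ∎

We record some properties of (2.5). We have $-L\le\Psi\le0$, and both $\Psi(a)$ and $J(s,a)/a^2$ are nondecreasing in $a$. The minimizer $\lambda$ satisfies $L\ge(\lambda+1/2)a^2$ if $\lambda>0$, and $L\le(\lambda+1/2)a^2$ if $\lambda<1$. Consequently,
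$$\Psi(a)\le-\lambda^2a^2/2,\qquad\Psi(a)\le(1+\lambda)^2a^2/2-\lambda^2a^2-L.\tag{S.1}$$
Indeed, the two gaps are $\lambda\{L-(\lambda+1/2)a^2\}$ and $(1-\lambda)\{(\lambda+1/2)a^2-L\}$.

**Lemma 4.** *Let $\xi_j=\theta_j+\sigma_jN_j$ for $1\le j\le p$, with $N$ as in Lemma 3 and $\|\Gamma\|\le4\Lambda$. Suppose that $0\le\sigma_j\le1$, that $\sigma_j\ge1-\kappa$ for all but at most $\Lambda/\kappa$ indices, and that $\hat s_j\in[1-\kappa,1+\kappa]$ are nonrandom. Suppose also that, for some $q\ge1$, we have $|\theta_j|\ge q(1+\eta/2)a$ on a set $\mathcal S$ of size $s$.*

*If $J=J(s,a)$ exceeds a sufficiently large constant, then there is a nonrandom $t\in\{0,\kappa,2\kappa,\dots\}$ with the following property. With probability at least $1-\alpha_0$, the vector $b$ with $b_j=\hat s_j^{-2}\xi_j\mathbf 1(|\xi_j|>t\hat s_j)$ is nonzero and*
$$\theta^\top b\ge cq(J+t^2)^{1/2}\|b\|.$$

*Proof.* For a given $t$, put $t_j=t\hat s_j$, $h_j=\xi_j\mathbf 1(|\xi_j|>t_j)$, $\pi_j=P(|\xi_j|>t_j)$ and $D=\sum_j\theta_j^2\pi_j$. We first show that
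$$\theta_jEh_j\ge\theta_j^2\pi_j,\qquad Eh_j^2\le2(\theta_j^2+t_j^2+1)\pi_j,\qquad\mathrm{var}(h_j)\le4(1+t_j^2)\pi_j.\tag{S.2}$$
These are trivial if $\sigma_j=0$, so let $\sigma_j>0$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

For the first bound, $Eh_j-\theta_j\pi_j=\sigma_j[\phi\{(t_j-\theta_j)/\sigma_j\}-\phi\{(t_j+\theta_j)/\sigma_j\}]$, and its product with $\theta_j$ is nonnegative.

For the second, suppose $t_j\ge\theta_j$. By log-concavity of $\bar\Phi$, the excess $\xi_j-t_j$ given $\xi_j>t_j$ is stochastically smaller than $|N_j|$. Thus $E(\xi_j^2\mid\xi_j>t_j)\le2t_j^2+2$. If $t_j<\theta_j$, the event has probability at least $1/2$, and the conditional moment is at most $2(\theta_j^2+1)$. The lower tail is symmetric.

The third bound follows from the second when $|\theta_j|\le t_j$. Otherwise $\pi_j\ge1/2$ and $E(h_j-\theta_j)^2\le2+2t_j^2$.

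By (S.2) and Lemma 3, $\theta^\top b$ has mean at least $D/2$ and variance at most $C(1+t^2)D$. Apply Chebyshev's inequality to $\theta^\top b$ and Markov's inequality to $\|b\|^2$. There is a constant $C_1$ such that, if $D\ge C_1(1+t^2)$, then with probability at least $1-\alpha_0$,
$$\theta^\top b>0,\qquad\frac{(\theta^\top b)^2}{\|b\|^2}\ge\frac{cD^2}{\sum_jEh_j^2}.\tag{S.3}$$

*Case 1: $a\le1$.* Take $t=0$. Then $D=\|\theta\|^2\ge q^2sa^2\ge J$, so (S.3) applies. Also $\sum_jEh_j^2\le p+D$. The ratio in (S.3) is therefore at least $cq^2\min(s^2a^4/p,\,sa^2)$. This is at least $cq^2J$, since $J\le sa^2$ and $J\le e\,s^2a^4/p$.

Now let $a>1$, and let $\lambda$ be the minimizer in (2.5). Choose a multiple $t$ of $\kappa$ in $[(1+\lambda+10\kappa)a,\,(1+\lambda+11\kappa)a]$. Since $\eta/2=50\kappa$,
$$a\le t\le3a,\qquad(1-2\kappa)t\ge(1+\lambda+5\kappa)a,\qquad t_j-|\theta_j|\le(\lambda-36\kappa)a\ \ (j\in\mathcal S).\tag{S.4}$$
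It follows that
$$\mu_0:=p\,e^{-(1-2\kappa)^2t^2/2}\le p\,e^{-(1+\lambda)^2a^2/2-5\kappa a^2}.\tag{S.5}$$
If $|\theta_j|\le\kappa t$, then $\pi_j\le\mu_0/p$. If $|\theta_j|>\kappa t$, then (S.2) gives $Eh_j^2\le C\theta_j^2\pi_j$. Hence $\sum_jEh_j^2\le C(a^2\mu_0+D)$.

Let $K=\sum_{j\in\mathcal S}\pi_j$, so that $D\ge q^2a^2K$. If $\lambda\le30\kappa$, then (S.4) gives $K\ge s/2$.

If $\lambda>30\kappa$, then (S.1) gives $J\le sa^2e^{-\lambda^2a^2/2}\le Cs$. Since $J$ is large, $s\ge2\Lambda/\kappa$. At least $s/2$ indices in $\mathcal S$ therefore have $\sigma_j\ge1-\kappa$. For these,
$$\pi_j\ge\bar\Phi\{(\lambda-30\kappa)a\}\ge ca^{-1}e^{-\lambda^2a^2/2+450\kappa^2a^2}\ge ca^2e^{-\lambda^2a^2/2}.$$
Thus $K\ge csa^2e^{-\lambda^2a^2/2}\ge cJ$.

In both situations $K\ge cse^{-\lambda^2a^2/2}$. Moreover, $K\ge10C_1$ unless $\lambda\le30\kappa$ and $s<20C_1$.

*Case 2: $a>1$ and $K\ge10C_1$.* Then $D\ge C_1(1+t^2)$, and the ratio in (S.3) is at least $cq^2\min(a^2K,\,a^2K^2/\mu_0)$. The first part of (S.1) gives $a^2K\ge c(J+a^2)$. The second part and (S.5) give
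$$a^2K^2/\mu_0\ge csa^2e^{(1+\lambda)^2a^2/2-\lambda^2a^2-L+5\kappa a^2}\ge cJe^{5\kappa a^2}\ge c(J+a^2).$$
Since $t\le3a$, the claim follows.

*Case 3: $a>1$, $\lambda\le30\kappa$ and $s<20C_1$.* Here $J\le20C_1a^2$, so $a$ is large. Since $\lambda<1$, we have $L\le(1+\lambda)^2a^2/2$, and (S.5) gives $\mu_0\le se^{-5\kappa a^2}$. Fix $j_0\in\mathcal S$. With probability at least $1-\alpha_0$,
$$\max_j|N_j|\le(1-2\kappa)t\qquad\text{and}\qquad|N_{j_0}|\le\kappa a.$$
On this event, (S.4) shows that $j_0$ is selected and $|h_{j_0}|\ge qa$. Every selected $j$ satisfies $|\xi_j-\theta_j|\le(1-2\kappa)t\le(1-\kappa)|\xi_j|$, so $\theta_jh_j\ge\kappa h_j^2$. Hence $\theta^\top b\ge c\|h\|^2\ge cqa\|b\|$. This suffices because $J+t^2\le Ca^2$. ∎

**Lemma 5.** *Let $\epsilon=\min(1,200s/p)$ and $\mu,m>0$. Let $\theta$ equal $0$ with probability $1-\epsilon$, and $\pm\mu$ with probability $\epsilon/2$ each. Let $y\mid\theta\sim N(m\theta,1)$ and $\varpi=P(\theta\ne0\mid y)$. If $m\mu\le a'$, then*
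$$pE\varpi^2\le Cse^{\Psi(a')},\qquad pE[\{E(\theta\mid y)\}^2]\le C\mu^2J(s,a')/a'^2.$$

*Proof.* By monotonicity we may take $a'=m\mu$. Put $\ell(y)=e^{-a'^2/2}\cosh(a'y)$. Then
$$\varpi=\frac{\epsilon\ell}{1-\epsilon+\epsilon\ell},\qquad E(\theta\mid y)=\mu\varpi\tanh(a'y),\qquad E\varpi^2=\epsilon E(\varpi\mid\theta=\mu).$$
If $\epsilon>1/2$, then $e^{\Psi(a')}\ge s/p\ge1/400$, and the first bound is trivial. Otherwise $\varpi\le\min(1,2\epsilon\ell)\le400e^{-\lambda L}\ell^\lambda$ for every $\lambda\in[0,1]$. Also
$$E(\ell^\lambda\mid\theta=\mu)\le e^{-\lambda a'^2/2}E(e^{\lambda a'|y|}\mid\theta=\mu)\le2e^{\lambda(1+\lambda)a'^2/2}.$$
Minimizing over $\lambda$ proves the first bound, which implies the second when $a'\ge1$.

For $a'<1$, use $1-\epsilon+\epsilon\ell\ge e^{-a'^2/2}$ to obtain
$$E[\{E(\theta\mid y)\}^2]=\mu^2\epsilon^2e^{-a'^2}\int\frac{\sinh^2(a'y)\,\phi(y)}{1-\epsilon+\epsilon\ell(y)}\,dy\le C\mu^2\epsilon^2a'^2.$$
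The second bound follows because $J(s,a')/a'^2\ge s^2a'^2/p$. ∎

### S2. Proof of Proposition 1

The set $\mathcal C$ is unchanged when the columns of $\mathbb X$ are rescaled, so assume $\Sigma_{jj}=1$. Let $\tau^2=\beta^\top\Sigma\beta$. If $\tau>0$, put $v=\mathbb X\beta/\tau$ and $x=\nu/\tau$. If $\tau=0$, let $v$ be an independent $N(0,I_n)$ vector and put $x=0$. In either case,
$$\mathbb X=vx^\top+\mathbb X^\perp,\qquad Y^*=\tau v+\mathcal E.\tag{S.6}$$
Here $v\sim N(0,I_n)$, the rows of $\mathbb X^\perp$ are i.i.d. $N(0,\Sigma-xx^\top)$, and $v,\mathbb X^\perp,\mathcal E$ are independent. In particular, $Y$ is a function of $(v,\mathcal E)$.

Condition on the split. The vector $\hat b$ is a function of $(v,\mathcal E,\mathbb X^\perp_{H^c})$. Hence $\mathbb X_H^\perp\hat b$ is a scalar multiple of a vector $g\sim N(0,I_{|H|})$ that is independent of these variables. If the multiple is zero, we take $g$ to be an auxiliary Gaussian vector. Thus $z_H$ lies in the plane spanned by $v_H$ and $g$.

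On the other hand, $f_k(\rho)=\widetilde B_k^\top Y^*$ is supported on $H$ and is a function of $(v_{H^c},\mathcal E)$. Given $f_k(\rho)$, the plane is therefore uniformly distributed in $\mathbb R^{|H|}$. The squared cosine between a fixed nonzero vector and such a plane has the $\mathrm{Beta}\{1,(|H|-2)/2\}$ law. It exceeds $c_H^2$ with probability $(1-c_H^2)^{(|H|-2)/2}=\alpha/2$. If $f_k(\rho)=0$, the inequality in (2.8) holds trivially. A union bound over $k=0,1$ completes the proof. ∎

### S3. Proof of Theorem 1

Keep the notation of Section S2, and write $J=J\{s,(1-\eta)a\}$. Since $\mathcal C\subset(-1,1)$, Proposition 1 already gives the result when $\gamma^2J/n$ is below any fixed constant. We may therefore assume that $\gamma^2J/n\ge C_0$, with $C_0$ large. By (2.4), $J\ge C_0$.

Because $xx^\top\preceq\Sigma$, we have $\|x\|^2\le\Lambda$. Hence
$$n\tau^2\ge n\|\nu\|^2/\Lambda\ge sa^2/\Lambda\ge C_0/\Lambda.\tag{S.7}$$
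Also $\tau^2+E\mathcal E_i^2=EY_i^{*2}\le\Lambda$. For $b^\top\Sigma b>0$, define $\omega(b)=x^\top b/(b^\top\Sigma b)^{1/2}\in[-1,1]$.

**Step 1: a good candidate exists.** Let $\mathcal G_1$ be generated by the split, $v$, $\mathcal E$ and $\mathbb X_U^\perp$. Consider the following $\mathcal G_1$-measurable events:

- $\|Y^*\|^2\le n$, and each of the four sets has at least $\kappa n/2$ nodes;
- $\|v_T\|^2\ge(1-4\kappa)n$, and $\|v_A\|^2/|A|\in[0.9,1.1]$ for $A=V,H$;
- $|v_T^\top\mathcal E_T|+|v_V^\top\mathcal E_V|\le C\sqrt n$;
- $\max_j|\hat s_j-1|\le\kappa$.

By (C3), Chebyshev's inequality, chi-square tail bounds and (C5)(i), they hold together with probability at least $1-\alpha-\alpha_0$. We work on their intersection.

For $A=T,V$, the vector $Y_A^*$ lies in the span of $Q_A$, so $\|Q_A^\top v_A\|\ge v_A^\top Y_A^*/\sqrt n$. By (S.6) and (S.7),
$$\|Q_T^\top v_T\|\ge(1-5\kappa)\tau\sqrt n,\qquad m_V:=\|Q_V^\top v_V\|\ge\kappa\tau\sqrt n/4.$$
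Choose $l$ to maximize $m=e_l^\top Q_T^\top v_T$. Then $m=q(1-6\kappa)\tau\sqrt n$ for some $q\ge1$.

Given $\mathcal G_1$, the variables $\xi_j=e_l^\top Q_T^\top\mathbb X_{T,j}$ are Gaussian with mean vector $\theta=mx$ and covariance $\Sigma-xx^\top$. We check the conditions of Lemma 4 with $(1-\eta)a$ in place of $a$.

- For the indices in (C4), $|\theta_j|\ge q(1-6\kappa)a\ge q(1+\eta/2)(1-\eta)a$.
- The variances are $\sigma_j^2=1-x_j^2$, and at most $\Lambda/\kappa$ indices have $x_j^2>\kappa$.
- The block of the correlation matrix on $\{j:\sigma_j^2\ge1/2\}$ has norm at most $2\Lambda$. The complementary block has at most $2\Lambda$ rows, so its norm is also at most $2\Lambda$. (If $\sigma_j=0$, take $N_j$ independent of everything else.) The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so $\|\Gamma\|\le4\Lambda$.

Hence, outside a further event of probability $\alpha_0$, the candidate $b^*=b^{lk^*}$ with $k^*=t/\kappa$ satisfies
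$$\omega(b^*)\ge\frac{\theta^\top b^*}{m\sqrt\Lambda\,\|b^*\|}\ge\frac{c(J+t^2)^{1/2}}{\tau\sqrt n}.\tag{S.8}$$

**Step 2: tuning finds a comparable candidate.** Condition also on $\mathbb X_T^\perp$, which fixes all the candidates. Those with $b^\top\Sigma b=0$ are discarded almost surely. For each of the others,
$$\mathbb X_Vb/(b^\top\Sigma b)^{1/2}=\omega(b)v_V+\{1-\omega(b)^2\}^{1/2}g_b,\qquad g_b\sim N(0,I_{|V|}).$$
The norm of this vector lies in $[|V|^{1/2}/2,\,2|V|^{1/2}]$ except with probability $Ce^{-cn}$. There are at most $N_0p$ distinct nonzero candidates. By (C5)(i), the norm bound holds for all of them except with probability $\alpha_0$.

Next, $\|Q_V^\top g_b\|^2\sim\chi_2^2$ and $\sum_{l,k}e^{-\mathrm{pen}_k^2/2}\le\alpha_0$. Except with probability $\alpha_0$, we therefore have $\|Q_V^\top g_b\|\le\mathrm{pen}_k$ for every $b=b^{lk}$.

On these events the criterion (2.7) is at most $2|\omega(b)|m_V$ for every candidate. At $b^*$ it is at least $\omega(b^*)m_V/2-2.5\,\mathrm{pen}_{k^*}$. By (S.8), $\omega(b^*)m_V\ge c(J+t^2)^{1/2}$, whereas $\mathrm{pen}_{k^*}^2\le C\log(2+t)$. Thus $\omega(b^*)m_V\ge10\,\mathrm{pen}_{k^*}$ when $C_0$ is large. Writing $\hat\omega=\omega(\hat b)$, we conclude that
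$$|\hat\omega|\ge\omega(b^*)/8,\qquad\text{so that}\qquad|\hat\omega|\tau\ge c\sqrt{J/n}.\tag{S.9}$$

**Step 3: the tests have power.** The set (2.8) does not depend on the scale of $z$. We may take $z_H=\hat\omega v_H+(1-\hat\omega^2)^{1/2}g$, with $g$ as in Section S2. Except with probability $\alpha_0$, we have $\|z\|\le2|H|^{1/2}$. Since $c_H^2\le2\log(2/\alpha)/(|H|-2)$, this gives $c_H\|z\|\le C$.

Let $G$ be as in Lemma 1, so that $\|G\|_\infty\le(1-\bar\rho)^{-1}$ and $WY=GY^*$. Put
$$B=B_0-\rho B_1,\qquad d_k=\widetilde B_k^\top GY^*,\qquad d=d_0-\rho d_1=\widetilde B^\top GY^*.$$
Then $f_k(\varrho)=f_k(\rho)+(\rho-\varrho)d_k$, and
$$z^\top d=\hat\omega\tau\,v^\top\widetilde B^\top Gv+\hat\omega\,v^\top\widetilde B^\top G\mathcal E+(1-\hat\omega^2)^{1/2}g^\top d_H.\tag{S.10}$$
By Lemma 1 and the properties of $\|\cdot\|_\diamond$, each of
$$\|f_k(\rho)\|,\qquad\|d_k\|,\qquad g^\top d_H,\qquad v^\top\widetilde B^\top G\mathcal E,\qquad v^\top\widetilde B^\top Gv-\langle\widetilde B,G\rangle$$
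has second moment at most $C$. For the last one, the conditional variance given the split is at most $2\|G^\top\widetilde B\|_F^2$.

It remains to control $\langle\widetilde B,G\rangle$. Let $M=B\circ G$, which has zero diagonal, and let $\iota_i=\mathbf 1(i\in H)-\kappa$. Then
$$\langle\widetilde B,G\rangle=\sum_{i\ne k}M_{ik}(1-\kappa-\iota_i)(\kappa+\iota_k).$$
Its mean is $\kappa(1-\kappa)\langle B,G\rangle\ge\kappa\gamma/4$. Its standard deviation is at most $\|M^\top\mathbf 1\|+\|M\mathbf 1\|+\sqrt2\|M\|_F$. The vector $M^\top\mathbf 1$ is the diagonal of $G^\top B$, so its norm is at most $\|G^\top B\|_F\le C$. Both $\|M\mathbf 1\|$ and $\|M\|_F$ are at most $\|G\|_\infty\|B\|_F\le C$.

Except with probability $\alpha_0$, all these fluctuations are bounded by a constant. Then (S.9), (S.10) and $\tau^2\le\Lambda$ give
$$|z^\top d|\ge|\hat\omega|\tau\kappa\gamma/4-C\ge c\gamma\sqrt{J/n},$$
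where the last step uses that $C_0$ is large.

Finally, $\rho\in\mathcal C$ except with probability $\alpha$. On that event, any $\varrho\in\mathcal C$ satisfies
$$|\rho-\varrho|\,|z^\top d_k|\le c_H\|z\|\{\|f_k(\rho)\|+\|f_k(\varrho)\|\}\le C\{\|f_k(\rho)\|+\|d_k\|\}\le C$$
for $k=0,1$. Hence $|\rho-\varrho|\,|z^\top d|\le C$, which is the required bound. The total failure probability is at most $2\alpha+6\alpha_0\le3\alpha$. ∎

### S4. Proof of Theorem 2

Put $a_+=(1+\eta)a$ and $J=J(s,a_+)$. We will choose small constants $c_2\le c_1\le\min(\bar\rho,1/2)$. Set
$$t=c_2\Delta(s,a_+),\qquad\delta=c_1t.$$
We compare $\rho=0$ with $\rho=\delta$.

**Step 1: one response with two explanations.** Take $W=FR$ from Lemma 2, and let $S=(I-\delta W)^{-1}=I+\delta SFR$. Define
$$A=(I-t^2R^\top R)^{1/2},\qquad A'=(I-t^2RR^\top)^{1/2},\qquad M=c_1SFA'-tR^\top(I+A')^{-1}.$$
The singular value decomposition of $R$ gives $A'R=RA$ and $A-I=-t^2R^\top(I+A')^{-1}R$. Therefore
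$$tMR=(S-I)A+(A-I)=SA-I.\tag{S.11}$$
Let $v_1$ and $g$ be independent $N(0,I_n)$ vectors. With $\chi=1-\kappa$, put
$$v_0=Av_1-tR^\top g,\qquad Y=\chi(Sv_1+Mg).$$
Then $v_0\sim N(0,I_n)$, and (S.11) gives $E(Yv_0^\top)=\chi I$. Consequently, for both $k=0$ and $k=1$,
$$(I-k\delta W)Y=\chi v_k+\xi_k,\tag{S.12}$$
where $\xi_k$ is centered Gaussian and independent of $v_k$. Explicitly,
$$\xi_0=\chi\{(S-A)v_1+(M+tR^\top)g\},\qquad\xi_1=\chi(I-\delta W)Mg.$$
The rows of $S-I$ have norm at most $2\delta$, and those of $SFA'$ have norm at most $2\sqrt2$. Also $\|I-A\|\le t^2$ and $\|R\|\le1$. Since $t\le c_1$, every coordinate of $\xi_0$ and $\xi_1$ has standard deviation at most $7c_1$.

The two latent vectors are close:
$$E\|v_0-v_1\|^2=\|I-A\|_F^2+t^2\|R\|_F^2\le4t^2\gamma^2.\tag{S.13}$$
Write $v_k=A_k(v_1^\top,g^\top)^\top$, where $A_k$ has orthonormal rows. Then
$$E(\|v_0\|^2-\|v_1\|^2)^2=2\|A_0^\top A_0-A_1^\top A_1\|_F^2\le8\|A_0-A_1\|_F^2\le32t^2\gamma^2.\tag{S.14}$$

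**Step 2: the covariates.** Let $\theta_1,\dots,\theta_p$ be i.i.d. with the law in Lemma 5, where $\mu=(1+\eta/4)a/\sqrt n$. Let $\mathbb Z$ be an $n\times p$ standard Gaussian matrix. Take $\theta$, $\mathbb Z$ and $(v_1,g)$ independent. Under hypothesis $k$, the data are $Y$ and
$$\mathbb X=v_k\theta^\top+\mathbb Z.$$
Call $\theta$ *admissible* if it has between $s$ and $400s$ nonzero entries. By Chebyshev's inequality, this has probability at least $0.99$.

Fix an admissible $\theta$, and set
$$\Sigma=I+\theta\theta^\top,\qquad\beta=\frac{\chi\theta}{1+\|\theta\|^2},\qquad\mathcal E=\chi v_k+\xi_k-\mathbb X\beta.$$
By (S.12), model (2.2) holds with $\rho=k\delta$. We verify that it belongs to $\mathcal P(s,a)$.

- Since $\Sigma\beta=\chi\theta$, the jointly Gaussian $\mathcal E$ and $\mathbb X$ are uncorrelated. This gives (C1).
- By (C5)(ii), $\|\theta\|^2\le400s\mu^2\le\kappa$ when $c_0$ is small. This gives (C2).
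- We have $Y^*=\chi v_k+\xi_k$. Choose $c_1$ so that $196c_1^2/\kappa^2\le\alpha/2$. Then $EY_i^{*2}\le2$, and $\|\xi_k\|\le\kappa\sqrt n/2$ except with probability $\alpha/2$. Since $n$ is large, $\|v_k\|\le(1+\kappa/2)\sqrt n$ except with probability $\alpha/2$. This gives (C3).
- If $\theta_j\neq0$, then $\sqrt n|\nu_j|=(1-\kappa)(1+25\kappa)a/\sqrt{1+\mu^2}\ge a$. This gives (C4).

The errors are Gaussian, and $\mathcal M_T$ is the support of $\theta$.

**Step 3: the hypotheses are close.** Let $P_k$ be the law of the data under hypothesis $k$, averaged over $\theta$. Let $\mathsf Q_v$ be the law of $\theta_1v+N(0,I_n)$. Given $(v_1,g)$, the response $Y$ is the same under both hypotheses, and the columns of $\mathbb X$ are i.i.d. with law $\mathsf Q_{v_k}$. Let $\mathsf H$ be the $L^2$ distance between root densities. By convexity of total variation and subadditivity of $\mathsf H^2$ over products,
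$$\mathrm{TV}(P_0,P_1)\le E\min\{1,\ \sqrt p\,\mathsf H(\mathsf Q_{v_0},\mathsf Q_{v_1})\}.\tag{S.15}$$

For an observation $X\sim\mathsf Q_v$, the score in direction $h$ is $E\{\theta_1h^\top(X-\theta_1v)\mid X\}$. Let $\mathcal I_v(h)$ be its second moment. Along any piecewise smooth path $v(\cdot)$, the distance $\mathsf H$ between the endpoints is at most $\frac12\int\mathcal I_v(\dot v)^{1/2}$. Jensen's inequality gives
$$p\,\mathcal I_v(h)\le p\epsilon\mu^2\|h\|^2\le\|h\|^2\qquad\text{for all }h.\tag{S.16}$$
If $h\perp v$, the score equals $(h^\top X)E(\theta_1\mid v^\top X)$, and its two factors are independent. Lemma 5 then gives
$$p\,\mathcal I_v(h)\le C\|h\|^2J/n\qquad\text{if }h\perp v\text{ and }\mu\|v\|\le a_+.\tag{S.17}$$

Let $\mathcal A$ be the event that $\|v_0\|$ and $\|v_1\|$ both lie in $[\sqrt n/2,(1+\kappa)\sqrt n]$. It has probability at least $0.99$, and on it $\mu\|v_0\|\le a_+$. Move from $v_0$ to $v_1\|v_0\|/\|v_1\|$ along a shortest great-circle arc, whose length is at most $\pi\|v_0-v_1\|$. Then move radially to $v_1$. Use (S.17) on the arc and (S.16) on the radial segment. On $\mathcal A$ this yields
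$$\sqrt p\,\mathsf H(\mathsf Q_{v_0},\mathsf Q_{v_1})\le C\|v_0-v_1\|\sqrt{J/n}+\big|\|v_0\|^2-\|v_1\|^2\big|/\sqrt n.$$
By (S.13)–(S.15), the definition of $t$ and $\gamma\le\sqrt n$,
$$\mathrm{TV}(P_0,P_1)\le0.01+Ct\gamma\sqrt{J/n}+Ct\gamma/\sqrt n\le0.01+Cc_2\le0.05$$
when $c_2$ is small.

For any estimator it follows that
$$P_0(|\tilde\rho|\ge\delta/2)+P_1(|\tilde\rho-\delta|\ge\delta/2)\ge0.95.$$
One of the two terms is at least $0.475$. The inadmissible $\theta$ have probability at most $0.01$. Hence, for some admissible $\theta$ and some $k$, the error is at least $\delta/2=c_1c_2\Delta(s,a_+)/2$ with probability at least $0.45$. ∎

### S5. Proof of Theorem 3

(a) Fix $\eta$. Under (2.10), condition (C5) holds eventually, and $L=\{\vartheta+o(1)\}\log p$. The explicit form of $\Psi$ gives
$$J\{s,(1\pm\eta)a\}=p^{\psi\{\vartheta,(1\pm\eta)^2r\}+o(1)}.$$
Insert this into (2.9). The quantity $\mathcal R$ does not depend on $\eta$, and $\psi$ is continuous. Letting $\eta\downarrow0$ therefore gives the exponent. If $\psi(\vartheta,r)<\zeta$, then for a small fixed $\eta$ we have $\Delta\{s,(1+\eta)a\}=1$ eventually, so $\mathcal R\ge c$.

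(b) Choose $\eta$ with $(1+\eta)^2r<\vartheta$. Then $\Psi(a_+)\to-\infty$. Consider hypothesis $k=0$ of Section S4. Let $\varpi_j$ be the conditional probability that $\theta_j\ne0$ given $(v_1,g,\mathbb X)$. It has the form in Lemma 5 with $m=\|v_0\|$. By the Cauchy–Schwarz inequality and that lemma,
$$E|\widehat{\mathcal M}\cap\mathcal M_T|=E\sum_{j\in\widehat{\mathcal M}}\varpi_j\le KsP(\mathcal A^c)+(Ks)^{1/2}\{Cse^{\Psi(a_+)}\}^{1/2}=o(s).$$
The admissible $\theta$ have probability at least $0.99$, so the expectation is $o(s)$ for some sequence of admissible $\theta$. For these models, $\mathcal M_T=\{j:\sqrt n|\nu_j|\ge a\}$. ∎
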